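# Beyond Quasi-Convexity: The Cost of Averaging $k$ Quasi-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized Gradient Descent (NGD) minimizes a Lipschitz quasi-convex function with $O(1/\epsilon^2)$ gradient queries. A minibatch loss, however, is an average, and averaging destroys quasi-convexity. Hazan, Levy and Shalev-Shwartz avoid this difficulty by assuming that the average is locally quasi-convex. We ask what it costs to drop their assumption.

We determine the dimension-free query complexity of minimizing an average of $k$ Lipschitz quasi-convex functions, for every $k$. It is
$$\left(\frac{\Theta(1)}{\epsilon\sqrt k}\right)^{k+1}$$
until $k$ reaches order $1/\epsilon^2$, and $2^{\Theta(1/\epsilon^2)}$ from then on. In particular, two functions cost $\Theta(1/\epsilon^3)$, and each further function costs another factor of $1/\epsilon$. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.

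The summands must be queried separately. With the minibatch gradient alone, two functions already require a number of queries exponential in the dimension.

## 1 Introduction

Convex losses suit learning partly because their averages are convex. Averaging $k$ of them does not increase the number of points at which a gradient method must be evaluated. Quasi-convex losses can have plateaus and cliffs, and NGD minimizes any one of them at the convex rate. Their averages can have many local minima.

Hazan, Levy and Shalev-Shwartz (2015), henceforth HLS, analyze stochastic NGD under the assumption that minibatch averages are strictly locally quasi-convex (SLQC). They argue that this is plausible when the individual losses have nearly the same minimizers, and they suggest that the general case may be hard. This leads to a quantitative question:

> How many gradient queries does it take to minimize an average of $k$ quasi-convex functions?

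One approach is to guess the values of $k-1$ summands at the optimum, and to run NGD for each guess. For fixed $k$ this takes $O(1/\epsilon^{k+1})$ queries, and it looks wasteful. Each summand has only $O(1/\epsilon)$ relevant sublevel sets, and all of them are convex. A halfspace found for one of these sets stays valid for every guess about the other summands. One might therefore expect much of the work to be reusable, and the complexity to be polynomial in $k$ and $1/\epsilon$.

Our contributions:

- We prove that for fixed $k$ no such reuse is possible. Every randomized algorithm needs $\Omega(1/\epsilon^{k+1})$ queries, even when the summands are continuously differentiable and strictly quasi-convex.
- We show that the full grid of guesses is far from optimal when $k$ is large. A spectral search locates the optimal values to accuracy $1/\sqrt k$ with $2^{O(k)}$ queries. The resulting bound $(C/\epsilon\sqrt k)^{k+1}$ matches our lower bound up to the absolute constant $C$.
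- We quantify the benefit of nearly agreeing summands. If the optimum exceeds the average of the individual minima by at most $\Delta$, where $\epsilon\lesssim\Delta\lesssim1/\sqrt k$, the complexity is $(\Delta/\epsilon)^{k-1}/\epsilon^2$ up to a factor $C^{\pm k}$.
- We show that no dimension-free guarantee is possible if the gradients are averaged before the algorithm sees them.

### 1.1 Related Work

The case $k=1$ is classical. Nesterov (1984) and Kiwiel (2001) prove the $O(1/\epsilon^2)$ rate, which is optimal already for convex functions (Nemirovski and Yudin, 1983). HLS extend the rate to SLQC functions. Hu, Yu and Yang (2019) analyze incremental methods for sums of quasi-convex functions that have a common minimizer.

Without a common minimizer, the known obstacles are geometric or computational. The loss of a single neuron can have exponentially many local minima (Auer, Herbster and Warmuth, 1996), and sums of ratios are NP-hard to optimize exactly (Matsui, 1996; Freund and Jarre, 2001). These results concern explicitly described functions and do not bound the number of queries. We are not aware of an earlier determination of the query complexity for any fixed $k\ge2$.

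Several of our ingredients come from earlier work. Searching a grid of objective values is standard in multi-objective and low-rank optimization (Papadimitriou and Yannakakis, 2000; Mittal and Schulz, 2013). Algorithm 1 is a normalized form of the switching method of Polyak (1967). Our upper bound for fixed $k$ is a routine combination of these two ideas.

Algorithm 2 guesses the optimum along the top eigenvectors of a second-moment matrix. Diakonikolas, Kane and Manurangsi (2019) use this idea to learn halfspaces with margin $\gamma$ in time $2^{\tilde O(1/\gamma^2)}$. We need a version with no logarithm in the exponent, since such a logarithm would cancel our gain of $k^{-k/2}$. The lower bound uses chains of hidden random directions, as in Nemirovski and Yudin (1983) and Woodworth and Srebro (2016). Its new part is a quasi-convex construction that forces an algorithm to work through a separate chain for each guess.

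## 2 Definitions and Notations

The norm $\|\cdot\|$ is Euclidean, $\mathbb B_d$ is the closed unit ball of $\mathbb R^d$, and $\Pi$ is the projection onto it. We write $[N]=\{1,\dots,N\}$ and $r_+=\max\{r,0\}$.

**Definition 2.1 (Strict Quasi-Convexity).** A differentiable function $g:\mathbb R^d\to\mathbb R$ is *quasi-convex* if its sublevel sets are convex. In that case $g(y)\le g(x)$ implies $\langle\nabla g(x),y-x\rangle\le0$. As in HLS, $g$ is *strictly quasi-convex* if, in addition, all its stationary points are global minima.

**Definition 2.2 ($k$-Average).** A *$k$-average* is a function $f=\frac1k\sum_{i=1}^kf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and strictly quasi-convex. We let $x^*$ be a minimizer of $f$ over $\mathbb B_d$. The *disagreement* of $f$ is
$$f(x^*)-\frac1k\sum_{i=1}^k\min_{\mathbb B_d}f_i .$$

**Definition 2.3 (Query Complexity).** A query at $x\in\mathbb B_d$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i\in[k]$. Let $Q(k,\epsilon)$ be the least $Q$ with the following property. In every dimension, some randomized algorithm makes at most $Q$ queries and, for every $k$-average, returns with probability at least $2/3$ a point $x\in\mathbb B_d$ with $f(x)\le f(x^*)+\epsilon$. We define $Q(k,\epsilon,\Delta)$ in the same way for $k$-averages of disagreement at most $\Delta$.

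For $G$-Lipschitz summands on a ball of radius $R$, replace $\epsilon$ by $\epsilon/GR$. Throughout, $\epsilon\le1$.

Let $\hat g_i(x)=\nabla f_i(x)/\|\nabla f_i(x)\|$, with $\hat g_i(x)=0$ at stationary points. Our algorithms rely only on the following inequality, which is the SLQC property of HLS at all accuracies at once.

**Lemma 2.1.** *If $f_i(x)>f_i(z)$, then $\langle\hat g_i(x),x-z\rangle\ge f_i(x)-f_i(z)$.*

*Proof.* The point $x$ is not a global minimum, so $\hat g_i(x)$ is a unit vector. Let $y=z+(f_i(x)-f_i(z))\hat g_i(x)$. The Lipschitz bound gives $f_i(y)\le f_i(x)$. Hence $\langle\hat g_i(x),y-x\rangle\le0$, which is the claim. ∎

We also use the standard count
$$\#\{n\in\mathbb Z^r:\|n\|_1\le\rho\}\le2^r\binom{\lfloor\rho\rfloor+r}{r}\le\bigl(2e(1+\rho/r)\bigr)^r. \tag{1}$$

## 3 Averages of Quasi-Convex Functions

The motivating examples of HLS are $k$-averages. Their sum of two sigmoids is twice a $2$-average. The squared error of a sigmoid neuron on $k$ examples in $\mathbb B_d$, with arbitrary labels in $[0,1]$, is a $k$-average.

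The class is much larger than these examples suggest. Any differentiable $g:\mathbb R\to\mathbb R$ with $|g'|\le1/4$ is the average of the monotone functions $g(t)\pm t/2$. Thus $k=2$ already includes global optimization on an interval.

Stochastic NGD first averages the gradients in a minibatch and then normalizes. The next proposition explains why Definition 2.3 provides the gradients separately.

**Proposition 3.1.** *Let $\epsilon<1/16$. Suppose an algorithm observes only $f(x)$ and $\nabla f(x)$, and finds an $\epsilon$-optimal point of every $2$-average on $\mathbb B_d$ with probability at least $2/3$. Then it makes at least $\frac23e^{d/8}-1$ queries.*

*Proof.* Let $\psi(t)$ equal $0$ for $t\le\frac12$, $(t-\frac12)^2$ for $\frac12\le t\le1$, and $t-\frac34$ for $t\ge1$. For a uniformly random unit vector $v$, set
$$f_1(x)=\tfrac12\langle v,x\rangle,\qquad f_2(x)=-\tfrac12\bigl(\langle v,x\rangle+\psi(\langle v,x\rangle)\bigr).$$
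Both functions are $1$-Lipschitz and strictly quasi-convex. Their average is $-\psi(\langle v,x\rangle)/4$, with minimum $-1/16$ on $\mathbb B_d$.

Run the algorithm with all answers equal to zero. Each of its $Q$ queries, and its output, satisfies $\langle v,x\rangle>1/2$ with probability at most $e^{-d/8}$, by the spherical cap bound (Ball, 1997). If none does, this is also its run on $f$, and the error is $1/16$. So it succeeds with probability at most $(Q+1)e^{-d/8}$. ∎

## 4 NGD for Quasi-Convex Averages

We first assume that the *levels* $f_1(x^*),\dots,f_{k-1}(x^*)$ are approximately known. The algorithm takes a normalized step on a summand that exceeds its level. If there is none, it steps on the last summand.

> **Algorithm 1: Switching NGD**
>
> **Input:** levels $a_1,\dots,a_{k-1}$, step size $\eta$, number of iterations $T$. Set $x_1=0$.
>
> **For** $t=1,\dots,T$:
> - Let $i$ be the least index below $k$ with $f_i(x_t)>a_i+\eta$, or $i=k$ if there is none.
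> - Set $x_{t+1}=\Pi(x_t-\eta\hat g_i(x_t))$.
>
> **Return:** the point among $x_1,\dots,x_T$ with the smallest value of $f$.

**Theorem 4.1.** *Suppose that $f_i(x^*)\le a_i\le f_i(x^*)+\eta$ for all $i<k$, and that $T>1/\eta^2$. Then Algorithm 1 returns a $2\eta$-optimal point.*

*Proof.* Suppose $x_t$ is not $2\eta$-optimal. We claim that the chosen index satisfies $f_i(x_t)>f_i(x^*)+\eta$. For $i<k$ this follows from the rule. If $i=k$, every other summand exceeds its value at $x^*$ by at most $2\eta$, so $f_k$ exceeds its value by more than $2\eta$.

Lemma 2.1 now gives $\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\eta^2$. Since $\|x_1-x^*\|\le1$, this cannot happen in all $T$ iterations. ∎

A rough estimate of the levels can be refined by enumeration.

**Corollary 4.1.** *Let $\sigma\ge\epsilon$ and $b\in\mathbb R^k$. There is a procedure that makes at most $14(33\sigma/\epsilon)^{k-1}/\epsilon^2$ queries and returns an $\epsilon$-optimal point whenever*
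$$\frac1k\sum_{i=1}^k|f_i(x^*)-b_i|\le2\sigma .$$

*Proof.* Set $\eta=\epsilon/2$ and $T=\lfloor4/\epsilon^2\rfloor+1\le5/\epsilon^2$. Run Algorithm 1 with $a_i=b_i+\eta n_i$ for every $n\in\mathbb Z^{k-1}$ with $\|n\|_1\le5k\sigma/\epsilon$, and return the best point found.

The vector $n_i=\lceil(f_i(x^*)-b_i)/\eta\rceil$ has $\|n\|_1\le4k\sigma/\epsilon+k$, so it is among those tried. It satisfies the hypothesis of Theorem 4.1. For $k=1$ there is a single run. For $k\ge2$, by (1), the number of runs is at most
$$\left(\frac{12e\sigma}{\epsilon}\cdot\frac{k}{k-1}\right)^{k-1}\le e\left(\frac{33\sigma}{\epsilon}\right)^{k-1}.\qquad∎$$

### 4.1 Locating the Levels

We next construct a list of points such that, for every $z\in\mathbb B_d$, some point on the list is almost as good as $z$ on most summands. The size of the list depends on neither $k$ nor $d$.

The idea is as follows. If $x$ is much worse than $z$ on many summands, then $z-x$ correlates with many of the normalized gradients at $x$. It must then have a large component in some top eigenspace of their second-moment matrix. We guess this component, and the number of bits guessed is proportional to the decrease in squared distance.

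> **Algorithm 2: Spectral Search**
>
> **Input:** accuracy $\gamma\in(0,1]$. Set $\delta=\gamma/2$.
>
> Grow a tree whose nodes are pairs (point, budget), starting from the root $(0,1/\delta^2)$.
>
> **At each node** $(x,\beta)$:
> - Query $x$ and form $S=\frac1k\sum_i\hat g_i(x)\hat g_i(x)^\top$. Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.
> - For every integer $1\le q\le\beta$, and every $n\in\mathbb Z^d$ with $\|n\|^2=q$ and $n_j=0$ for $j>q$, create the child $\bigl(\Pi(x+\delta\sum_jn_je_j),\ \beta-q\bigr)$.
>
> **Return:** the list $\mathcal L$ of all points in the tree.

**Theorem 4.2.** *Algorithm 2 makes at most $10^{4/\gamma^2}$ queries. For every $z\in\mathbb B_d$ there is an $x\in\mathcal L$ such that*
$$\frac1k\sum_{i=1}^k\bigl(f_i(x)-f_i(z)\bigr)_+^2\le\gamma^2. \tag{2}$$

*Proof.* We first count the nodes. Call $q$ the *cost* of a child. The number of children of cost $q$ is at most
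$$\#\{n\in\mathbb Z^q:\|n\|^2=q\}\le e^{q/2}\Bigl(\sum_{j\in\mathbb Z}e^{-j^2/2}\Bigr)^q\le5^q .$$
An integer $t\ge1$ is an ordered sum of positive integers in $2^{t-1}$ ways. So at most $2^{t-1}5^t$ nodes have total cost $t$ along their path from the root. Summing over $t\le4/\gamma^2$ and adding the root gives the bound.

Now fix $z$. Call a node $(x,\beta)$ *close* if $\|z-x\|^2\le\delta^2\beta$. The root is close. Take a close node with the smallest budget, and suppose that (2) fails at it.

Put $\zeta_j=\langle e_j,z-x\rangle$, $Z_r=\sum_{j\le r}\zeta_j^2$, and $\lambda_{d+1}=0$. By Lemma 2.1 and summation by parts,
$$\gamma^2<\frac1k\sum_i\langle\hat g_i(x),z-x\rangle^2=\sum_j\lambda_j\zeta_j^2=\sum_r(\lambda_r-\lambda_{r+1})Z_r .$$
Also $\sum_rr(\lambda_r-\lambda_{r+1})=\operatorname{tr}S\le1$. Therefore some $r$ satisfies $Z_r>r\gamma^2=4r\delta^2$.

Let $n_j$ be $\zeta_j/\delta$ rounded toward zero for $j\le r$, let $n_j=0$ for $j>r$, and put $q=\|n\|^2$. Then
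$$\sqrt q\ge\sqrt{Z_r}/\delta-\sqrt r>\sqrt r,\qquad\delta^2q\le Z_r\le\delta^2\beta ,$$
so $n$ defines a child. Rounding toward zero ensures that $(\zeta_j-\delta n_j)^2\le\zeta_j^2-\delta^2n_j^2$, and projection does not increase the distance to $z$. Hence this child is close and has a smaller budget, a contradiction. ∎

## 5 The Complexity of Quasi-Convex Averages

### 5.1 Main Results

The two algorithms together are optimal for every number of summands. We have not tried to optimize the constants.

**Theorem 5.1.** *Let $\epsilon\le10^{-5}$. If $k\le10^{-8}/\epsilon^2$, then*
$$\left(\frac{10^{-4}}{\epsilon\sqrt k}\right)^{k+1}\le Q(k,\epsilon)\le\left(\frac{10^6}{\epsilon\sqrt k}\right)^{k+1}.$$
*For all larger $k$ we have $Q(k,\epsilon)=2^{\Theta(1/\epsilon^2)}$, with absolute constants. The upper bounds are attained by deterministic algorithms.*

For fixed $k$ this gives $Q(k,\epsilon)=\Theta(1/\epsilon^{k+1})$, with no logarithmic gap. The second theorem shows how the cost falls when the summands nearly agree.

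**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, whenever $2\epsilon\le\Delta\le1/(4\sqrt k)$,*
$$\frac{c^k}{\epsilon^2}\left(\frac\Delta\epsilon\right)^{k-1}-1\le Q(k,\epsilon,\Delta)\le\frac{C^k}{\epsilon^2}\left(\frac\Delta\epsilon\right)^{k-1}.$$

**Remark 1.** For fixed $k\ge2$, the rate $O(1/\epsilon^2)$ of NGD survives averaging exactly when the disagreement is $O(\epsilon)$. At the other end, a disagreement of order $1/\sqrt k$ is already as hard as the general case, up to a factor $C^k$.

Both lower bounds follow from one lemma, which we prove in Section 5.2.

**Lemma 5.1.** *Let $k,m\ge1$ be integers with $8\epsilon m\sqrt k\le1$. Then*
$$Q(k,\epsilon,2\epsilon m)+1>\frac{(2m+1)^{k-1}}{3200\,k\,\epsilon^2\,1089^k}.$$

*Proof of Theorem 5.1.* We start with the upper bounds. Apply Theorem 4.2 to $z=x^*$. By Cauchy–Schwarz, some $x\in\mathcal L$ satisfies
$$\frac1k\sum_i\bigl(f_i(x)-f_i(x^*)\bigr)_+\le\gamma. \tag{3}$$
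With $\gamma=\epsilon$, the best point of $\mathcal L$ is $\epsilon$-optimal. Thus $Q(k,\epsilon)\le10^{4/\epsilon^2}$ for every $k$.

If $k\le1/\epsilon^2$, take $\gamma=1/\sqrt k\ge\epsilon$ instead. Since $x^*$ is optimal, the differences $f_i(x)-f_i(x^*)$ have a nonnegative sum. Their negative parts therefore total no more than their positive parts, and (3) gives
$$\frac1k\sum_i|f_i(x)-f_i(x^*)|\le2\gamma .$$
Apply Corollary 4.1 with $\sigma=\gamma$ and $b=(f_i(x))_i$ for every $x\in\mathcal L$, and return the best point. Writing $X=1/(\epsilon\sqrt k)\ge1$, the number of queries is at most
$$10^{4k}\bigl(1+14k\,33^{k-1}X^{k+1}\bigr)\le(10^6X)^{k+1}.$$

For the lower bound, suppose $X\ge10^4$. Take $m=\lfloor X/8\rfloor$ in Lemma 5.1. Then $2m+1\ge X/8$, so
$$Q(k,\epsilon)+1>\frac{X^{k+1}}{400\cdot8712^k}\ge2\left(\frac X{10^4}\right)^{k+1},$$
which gives the stated bound.

Finally, let $k>10^{-8}/\epsilon^2$, and put $k_0=\lfloor1/(16\cdot10^8\epsilon^2)\rfloor\ge1$. Given a $k_0$-average, repeat each summand $\lfloor k/k_0\rfloor$ times and fill the remaining places with zero functions. The resulting $k$-average is the original one multiplied by a factor in $[1/2,1]$. Hence
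$$Q(k,\epsilon)\ge Q(k_0,2\epsilon)\ge2^{k_0+1}=2^{\Omega(1/\epsilon^2)}.\qquad∎$$

*Proof of Theorem 5.2.* For the lower bound, take $m=\lfloor\Delta/2\epsilon\rfloor$ in Lemma 5.1, and note that $2m+1\ge\Delta/2\epsilon$.

For the upper bound, run Algorithm 1 on each summand alone. With at most $5k/\epsilon^2$ queries, this gives numbers $b_i$ within $\epsilon$ of $\min_{\mathbb B_d}f_i$. Then $\frac1k\sum_i|f_i(x^*)-b_i|\le\Delta+\epsilon\le2\Delta$, and Corollary 4.1 applies with $\sigma=\Delta$. ∎

### 5.2 Remaining Proofs

It remains to prove Lemma 5.1. The construction has three parts:

1. The summands contain linear terms that cancel in the average. This creates about $(2m+1)^{k-1}$ candidate optima, each with its own vector of levels.
2. A point at which the average is small must record its levels in unary, in a separate block of variables. This record lets an affine function act only near one vector of levels.
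3. For every vector of levels, such an affine function imposes a floor on the objective. Each floor is hidden behind its own chain of random directions. We then remove the floors near one random candidate.

#### 5.2.1 The Hard Instances

Set
$$h=4\epsilon,\qquad B=33^k,\qquad N=\left\lfloor\frac1{50h^2B}\right\rfloor+1,\qquad\tau=\frac h{N+1}.$$
The hypothesis of Lemma 5.1 says that $hm\sqrt k\le1/2$. Let
$$U=\{-m,\dots,m\}^k,\qquad A=\Bigl\{a\in U:\sum_ia_i=0\Bigr\},\qquad I=U\times[N].$$
A sum of $k$ independent uniform variables on $\{-m,\dots,m\}$ is symmetric and unimodal. Zero is thus the most likely of its $2mk+1$ values, and
$$|A|\ge(2m+1)^{k-1}/k. \tag{4}$$
Call $u\in U$ and $a\in A$ *near* if $\|u-a\|_1\le5k$. By (1), each vector is near at most $B$ vectors.

**Variables.** Write $x=(w,z,y)$. Here $w\in\mathbb R^k$, the vector $z$ has $k$ blocks $z_i\in\mathbb R^{2m}$, and $y$ has one block $y_\alpha\in\mathbb R^p$ for each $\alpha\in I$. A large integer $p$ and a small number $\theta\in(0,h/24]$ will be fixed in Section 5.2.3.

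For $s\in\{-m,\dots,m\}$, let $\chi(s)\in\{\pm1\}^{2m}$ have its first $m+s$ entries equal to $1$ and the others equal to $-1$. Then $\langle\chi(s),\chi(s')\rangle=2m-2|s-s'|$. With $\mu=(8km)^{-1/2}$, define
$$\ell_i(x)=w_i-\frac1k\sum_jw_j,\qquad D_{i,s}(x)=hm-\frac h{2\mu}\langle\chi(s),z_i\rangle,\qquad D_u(x)=\frac1k\sum_iD_{i,u_i}(x).$$
These affine functions are $1$-Lipschitz, since $\|\nabla D_{i,s}\|=2hm\sqrt k$. Also $\sum_i\ell_i=0$.

For $a\in A$, the choice $w=ha$, $z_i=\mu\chi(a_i)$ has $\|w\|^2+\|z\|^2\le1/2$, and it gives
$$\ell_i=ha_i,\qquad D_{i,s}=h|a_i-s|,\qquad D_u=h\|u-a\|_1/k. \tag{5}$$

**Public pieces.** Let $\varphi:\mathbb R\to\mathbb R$ satisfy $\varphi(0)=0$ and
$$\varphi'(r)=\begin{cases}1,&r\le0,\\1-3r/(2h),&0\le r\le h/2,\\1/4,&r\ge h/2.\end{cases}$$
Then $\varphi(r)=r$ for $r\le0$, and $\varphi(3r)=3r/4+3h/16\le r$ for $r\ge h$. Put $L_{i,s}=2\ell_i+D_{i,s}-hs$. The *public pieces* of the $i$-th summand are
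$$-hm,\qquad L_{i,m},\qquad hs+\varphi(L_{i,s}-hs)\quad(-m<s<m).$$

**Hidden pieces.** For $(u,j)\in I$, let $\omega_{u,j}$ be uniform on $[0,1/4]$. Let $v_{u,j}$ be a uniform unit vector in $\mathbb R^p$ if $j<N$, and let $v_{u,N}=0$. All these choices are independent. Define
$$R_{u,j}(x)=5h-D_u(x)-\langle v_{u,j},y_{u,j}\rangle-(j+\omega_{u,j})\tau .$$
The *hidden pieces* of the $i$-th summand are $\ell_i+R_\alpha$, for $\alpha\in I$. Those with $j=N$ are the floors. Every piece, public or hidden, is $3$-Lipschitz.

We combine the pieces with a smooth maximum that ignores small entries. For a finite vector $r$, let $M_\theta(r)$ be the unique $t$ such that
$$\sum_j(r_j-t+\theta)_+^2=\theta^2 .$$

**Lemma 5.2.** *We have $\max_jr_j\le M_\theta(r)\le\max_jr_j+\theta$. Deleting entries smaller than $\max_jr_j-\theta$ does not change $M_\theta(r)$. Applied to any nonempty collection of the pieces above, $M_\theta$ gives a continuously differentiable, $3$-Lipschitz, strictly quasi-convex function on $\mathbb R^d$.*

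The proof is in Appendix A.

For $J\subseteq I$, let $F_i^J$ be $M_\theta$ of the public pieces of the $i$-th summand together with the pieces $\ell_i+R_\alpha$, $\alpha\in J$. Put $F^J=\frac1k\sum_iF_i^J$. By Lemma 5.2, $F^J/3$ is a $k$-average. The hard instances are $F^{J_a}/3$ for $a\in A$, where
$$J_a=I\setminus\{(u,N):u\text{ is near }a\}.$$

#### 5.2.2 The Optimal Values

**Lemma 5.3.** *For every outcome of the random choices, $F^I\ge h$ everywhere, and $\min_{\mathbb B_d}F^{J_a}\le\theta$ for every $a\in A$.*

*Proof.* Fix $x$, and abbreviate $t_i=F_i^I(x)$ and $t=F^I(x)$. Every piece of the $i$-th summand is at most $t_i$ at $x$. In particular, $t_i\ge-hm$.

Let $u_i$ be the least $s\in\{-m,\dots,m\}$ with $hs>t_i$, or let $u_i=m$ if there is none. Then $u_i>-m$ and $hu_i\le t_i+h$.

We claim that $L_{i,u_i}\le t_i$. If $u_i=m$, this holds because $L_{i,m}$ is a piece. Otherwise,
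$$hu_i+\varphi(L_{i,u_i}-hu_i)\le t_i<hu_i .$$
The argument of $\varphi$ is then negative, so the left side equals $L_{i,u_i}$. This proves the claim.

It follows that
$$D_{i,u_i}=L_{i,u_i}-2\ell_i+hu_i\le2t_i-2\ell_i+h .$$
Averaging over $i$ gives $D_u\le2t+h$. On the other hand, the floor indexed by $u$ gives
$$t_i\ge\ell_i+R_{u,N}\ge\ell_i+4h-D_u .$$
Averaging again, $t\ge4h-D_u\ge3h-2t$. Hence $t\ge h$.

For the second assertion, choose $w$ and $z$ as in (5). Set $y_{u,j}=5hv_{u,j}$ when $u$ is near $a$, and set all other blocks to zero. Then $\|y\|^2\le25h^2B(N-1)\le1/2$, so $x\in\mathbb B_d$. We check that every piece of $F_i^{J_a}$ is at most $ha_i$ at $x$.

- The constant piece is $-hm\le ha_i$.
- If $s\ge a_i$, then $L_{i,s}=ha_i$, and the corresponding public piece equals $ha_i$.
- If $s<a_i$, the corresponding public piece is $hs+\varphi(3h(a_i-s))\le ha_i$.
- If $u$ is not near $a$, then $D_u>5h$, so $R_{u,j}\le0$.
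- If $u$ is near $a$ and $j<N$, then $D_u\ge0$ and $\langle v_{u,j},y_{u,j}\rangle=5h$, so $R_{u,j}\le0$.

The other pieces were deleted. Thus $F_i^{J_a}(x)\le ha_i+\theta$, and averaging gives $F^{J_a}(x)\le\theta$. ∎

Since $F_i^{J_a}\ge-hm$, the disagreement of $F^{J_a}/3$ is at most $(hm+\theta)/3\le2\epsilon m$. So the hard instances belong to the class in Lemma 5.1.

#### 5.2.3 Proof of Lemma 5.1

Consider an algorithm that makes $T-1$ queries, and treat its output as a $T$-th query. Suppose that $T$ is at most the right-hand side in Lemma 5.1. By (4) and the definition of $N$,
$$T\le\frac{N|A|}{4B}. \tag{6}$$
We show that the algorithm succeeds with probability below $1/3$ on $F^{J_a}/3$, where $a$ is uniform in $A$ and independent of the $v_\alpha$ and $\omega_\alpha$. By averaging over its internal randomness, we may assume it is deterministic. If it receives answers that fit no admissible instance, let it query the origin from then on.

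**A simulated run.** For a sequence $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{t-1})$ in $I$ with $t\le T$, let $x(\boldsymbol\alpha)$ be the $t$-th query when, for each $s<t$, the $s$-th query is answered according to $F^{\{\alpha_1,\dots,\alpha_s\}}/3$. This point depends only on the pairs $(v_\alpha,\omega_\alpha)$ with $\alpha$ in the sequence.

Let $\mathcal E$ be the event that, for every such sequence and all distinct $\beta,\beta'\in I$ outside it,
$$|\langle v_\beta,y_\beta(\boldsymbol\alpha)\rangle|\le\tau/8,\qquad\bigl|R_\beta(x(\boldsymbol\alpha))-R_{\beta'}(x(\boldsymbol\alpha))\bigr|>\theta. \tag{7}$$
Fix a sequence and the indices $\beta,\beta'$. The pair $(v_\beta,\omega_\beta)$ is independent of $x(\boldsymbol\alpha)$. By Chebyshev's inequality, the first condition fails with probability at most $64/(p\tau^2)$. Conditioning on everything except $\omega_\beta$, the second fails with probability at most $8\theta/\tau$.

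The number of conditions is bounded in terms of $k,m,\epsilon$ alone. We may therefore fix $p$ large and $\theta$ small, independently of the algorithm, so that $\Pr(\mathcal E)\ge0.99$. Assume from now on that $\mathcal E$ holds.

Define points and indices recursively. Let $x_t=x(\alpha_1,\dots,\alpha_{t-1})$, and let $\alpha_t$ maximize $R_\beta(x_t)$ over $\beta\notin\{\alpha_1,\dots,\alpha_{t-1}\}$. Such indices exist because $T<|I|$. We say that $\alpha_t$ is *discovered* at time $t$. These definitions do not involve $a$.

**Only discovered pieces affect the run.** Suppose $J\supseteq\{\alpha_1,\dots,\alpha_T\}$. By (7), at $x_t$ every piece $\ell_i+R_\beta$ with $\beta\notin\{\alpha_1,\dots,\alpha_t\}$ lies more than $\theta$ below $\ell_i+R_{\alpha_t}$. By continuity, the same holds near $x_t$. Lemma 5.2 then shows that, for every $i$,
$$F_i^J=F_i^{\{\alpha_1,\dots,\alpha_t\}}=F_i^I\quad\text{in a neighborhood of }x_t. \tag{8}$$
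By induction on $t$, the actual queries of the algorithm on $F^J/3$ are $x_1,\dots,x_T$. By Lemma 5.3, its output satisfies $F^J(x_T)=F^I(x_T)\ge h$.

**Few floors are discovered.** Suppose $j'<j$, and neither $(u,j')$ nor $(u,j)$ was discovered before time $t$. The first condition in (7) gives
$$R_{u,j'}(x_t)-R_{u,j}(x_t)\ge\tau-\tau/4-\tau/4>0 .$$
So the indices belonging to each $u$ are discovered in the order $(u,1),\dots,(u,N)$. Consequently, at most $T/N$ floors are discovered.

Each floor is missing from $J_a$ for at most $B$ choices of $a$. By (6), with probability at least
$$1-\frac{TB}{N|A|}\ge\frac34$$
over $a$, the set $J_a$ contains all discovered indices. In that case Lemma 5.3 shows that the error on $F^{J_a}/3$ is at least $(h-\theta)/3>\epsilon$.

The algorithm therefore fails with probability at least $0.99\cdot\frac34>\frac23$. In particular, it fails with probability more than $2/3$ on some fixed instance. ∎

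**Remark 2.** By (8), the lower bound also holds for any oracle whose answer depends only on the summands in an arbitrarily small neighborhood of the query.

**Remark 3.** Only the chains require a very large dimension. If we take $N=1$, the variables $y$ can be dropped. The same proof then shows that more than $(2m+1)^{k-1}/(4k\,33^k)-1$ queries are needed in dimension $k(2m+1)$, which is $O(\sqrt k/\epsilon)$.

## 6 Discussion

We have determined the cost of minimizing an average of quasi-convex functions with no assumption on the average itself. The problem is always solvable with a number of queries independent of the dimension, provided the summands can be examined separately. But the exponent of $1/\epsilon$ grows by one with every summand. Some further hypothesis, such as the SLQC assumption of HLS, is therefore necessary for a guarantee polynomial in both the minibatch size and $1/\epsilon$.

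Two questions remain open. For one function, HLS show that smoothness improves the exponent from $2$ to $1$. Our hard instances have very large curvature, and we do not know the exponent for $k$ smooth summands. We also do not know the optimal exponent when both $k$ and the dimension are fixed.

## Appendix A: Proof of Lemma 5.2

The function $t\mapsto\sum_j(r_j-t+\theta)_+^2$ is continuous, and it is strictly decreasing wherever it is positive. It is at least $\theta^2$ at $t=\max_jr_j$, and it vanishes at $t=\max_jr_j+\theta$. This shows that $M_\theta$ is well defined and satisfies the stated bounds. Entries below $\max_jr_j-\theta$ contribute zero at the root, so they can be deleted.

By the implicit function theorem, $M_\theta$ is continuously differentiable, with
$$\frac{\partial M_\theta}{\partial r_j}=\frac{(r_j-t+\theta)_+}{\sum_l(r_l-t+\theta)_+},\qquad t=M_\theta(r).$$
These derivatives form a probability vector. Hence, for any pieces $P_j$, the function $g=M_\theta((P_j)_j)$ is continuously differentiable and $3$-Lipschitz.

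**Quasi-convexity.** Fix $t$, and put
$$C_t=\{x:P_j(x)\le t\text{ for all }j\},\qquad S_t(x)=\sum_j\bigl(P_j(x)-t+\theta\bigr)_+^2 .$$
Each piece is an increasing function of an affine function, so $C_t$ is convex. We claim that every term of $S_t$ is convex on $C_t$. This is clear for the affine pieces.

Any other term has the form $(\varphi(r)-c)_+^2$, where $r$ is affine in $x$ and $\varphi(r)-c\le\theta$ on $C_t$. As a function of $r$, this term has a locally Lipschitz derivative. Its second derivative is zero where $\varphi(r)<c$. Almost everywhere on $0<\varphi(r)-c\le\theta$, its second derivative is
$$2\varphi'(r)^2+2(\varphi(r)-c)\varphi''(r)\ge2\left(\frac1{16}-\frac{3\theta}{2h}\right)\ge0,$$
since $\theta\le h/24$. This proves the claim. Therefore
$$\{x:g(x)\le t\}=\{x\in C_t:S_t(x)\le\theta^2\}$$
is convex.

**Strictness.** Suppose $\nabla g(x)=0$, and let $t=g(x)$. The vector $\nabla S_t(x)$ is a multiple of $\nabla g(x)$, so it also vanishes. Thus $x$ minimizes the convex function $S_t$ over $C_t$, and the minimum is $\theta^2$. Any point $x'$ with $g(x')<t$ would lie in $C_t$ and satisfy $S_t(x')<\theta^2$. No such point exists, so $x$ is a global minimum of $g$. ∎
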